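# Dense Internally-Standardized Causal Models Have 2 log d Effective Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Internally-standardized structural causal models (iSCMs) normalize each variable before passing it to its children, which keeps long causal chains from becoming deterministic. We ask how many dimensions the $d$ variables of a linear iSCM with random weights jointly occupy. For arbitrary DAGs, we show that $o(d)$ principal components carry almost all the variance if and only if the typical in-degree diverges. For complete DAGs and Erdős–Rényi DAGs of any fixed density, we find the exact asymptotics. The effective dimension is $(2+o(1))\log d$, the top $k$ principal components explain a fraction $\frac2\pi\arctan\frac{\pi k}{2\log d}+o(1)$ of the variance, and the first $k$ variables in the causal order explain a fraction $\frac{k}{k+\log d}+o(1)$. These laws hold almost surely. They do not depend on the density, the noise level, or the centered sub-Gaussian weight distribution.

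## 1 Introduction

Causal discovery algorithms are usually tested on data from random structural causal models (SCMs), so it matters what a typical random model looks like. With independent weights and a fixed noise scale, variance accumulates downstream and late variables become nearly deterministic (Reisach et al., 2021; 2023). Ormaniec et al. (2025) introduced iSCMs as a remedy. They proved that the share of a variable's variance due to its own noise has a lower bound that depends on the in-degree and the weight scale, but not on depth.

That guarantee concerns one mechanism at a time, and it weakens as the in-degree grows. It leaves open a question about the whole system: *how many dimensions does a large iSCM have?* Two effects compete. Every variable adds a new noise direction, but it also recombines old directions, which makes them more prominent among the inputs of later variables.

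In this work, we determine the outcome. We first characterize the DAG sequences on which an iSCM collapses to $o(d)$ dimensions (Theorem 2). We then solve the dense case, where the dimension grows logarithmically and the leading eigenvalues follow a curve with no free parameters (Theorem 3). Finally, we locate the surviving directions: the first $\log d$ variables explain half of the variance of the system (Theorem 4).

## 2 Background and Related Work

**Linear iSCMs.** Let $\mathcal G$ be a DAG whose nodes $1,\dots,d$ are numbered in causal order. A linear iSCM (Ormaniec et al., 2025) generates observed variables $\tilde x_i$ by

$$x_i:=\sum_{j\in\mathrm{pa}(i)}w_{j,i}\,\tilde x_j+\varepsilon_i,\qquad \tilde x_i:=x_i/\sqrt{\operatorname{Var}[x_i]},\tag{1}$$

where the $\varepsilon_i$ are independent and centered with common variance $\sigma^2>0$.

**Benchmark artifacts.** Later studies of iSCMs concentrate on statistics that reveal the causal order. Herman et al. (2025) observe reversed $R^2$-sortability on denser graphs, and Reisach et al. (2026) sort variables by their numbers of relatives. Andrews and Kummerfeld (2024) propose sampling the correlation matrix uniformly instead. On a complete DAG, this gives a Marchenko–Pastur spectrum (see Hansen, 2026), so the variance is spread over order $d$ components. We know of no earlier limit theorem for the spectrum of an iSCM. Spectral profiles for a different class of models, stationary random linear dynamics, appear in Feng (2026) and Zavatone-Veth (2026).

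**Random recursions with full memory.** Without normalization, scalar recursions with a random coefficient on every earlier term grow exponentially (Viswanath and Trefethen, 1998; Goldsheid and Zeitouni, 2025). The closest model to ours is the Hilbert-space Pólya urn of Krishnapur and Virág (2014), whose urn viewpoint we adopt. They divide the $n$-th term by a number close to $\sqrt n$ that is independent of the coefficients, and show that the averaged outer products converge to a random covariance kernel. An iSCM divides each term by its own norm. The averaged outer products then tend to zero in norm, and the problem is to find the rate and shape of this decay.

**Batch normalization.** Daneshmand et al. (2021) show that alternating Gaussian mixing with normalization pushes a batch of fixed size toward isotropy. The same effect drives our results. Here it acts in a space that gains a dimension at each step and never reaches equilibrium.

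## 3 iSCMs as Urns of Unit Vectors

### 3.1 Definitions

Throughout, the weights are i.i.d. from a fixed, centered, nondegenerate sub-Gaussian law. Multiplying weights and noise by a common positive constant leaves $\tilde x$ unchanged, so we take the weight variance to be $1$. Correlations are population quantities given the weights, and probabilities refer to the draw of the weights. Logarithms are natural.

The variables $e_i=\varepsilon_i/\sigma$ are orthonormal, and we identify them with the standard basis of $\ell^2$. Then $\tilde x_i$ is a unit vector $v_i$, and (1) becomes

$$y_i=\sum_{j\in\mathrm{pa}(i)}w_{j,i}v_j+\sigma e_i,\qquad s_i=\|y_i\|,\qquad v_i=y_i/s_i.\tag{2}$$

The correlation matrix $R$ is the Gram matrix of $v_1,\dots,v_d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, and let $\Pi_k$ project onto $\operatorname{span}(e_1,\dots,e_k)=\operatorname{span}(v_1,\dots,v_k)$. We study

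$$\dim_{\rm eff}=\frac{d^2}{\sum_{i,j}R_{ij}^2},\qquad \operatorname{PEV}(k)=\frac1d\sum_{i\le k}\lambda_i,\qquad \operatorname{UEV}(k)=\frac1d\sum_{i\le d}\|\Pi_kv_i\|^2 .$$

The *effective dimension* is the usual participation ratio, equal to the reciprocal of the mean squared correlation. The *principal explained variance* $\operatorname{PEV}(k)$ is the share of the top $k$ components. The *upstream explained variance* $\operatorname{UEV}(k)$ is the average coefficient of determination when each variable is linearly regressed on the first $k$.

A *dense iSCM* is the model (2) with $\mathrm{pa}(i)=\{1,\dots,i-1\}$, built for all $d$ from one infinite array of weights. The weight law may have an atom at zero, so this includes Erdős–Rényi DAGs with any fixed edge probability $p>0$.

### 3.2 The Mean Update

In a dense iSCM, let $\mathcal F_n$ be generated by the weights into the first $n$ nodes, and put $\rho_n=\frac1n\sum_{j\le n}v_jv_j^\top$. This operator has rank $n$ and trace $1$. The nonzero eigenvalues of $\rho_d$ are $\lambda_k/d$. For $n\ge3$ and $\mu\geq0$, define

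$$D_n(u)=\det(I+2u\rho_n)^{-1/2},\qquad \varphi_n(\mu)=\int_0^\infty\frac{D_n(u)}{1+2u\mu}\,du .$$

**Lemma 1 (Mean update).** *We have $\operatorname{tr}\rho_n\varphi_n(\rho_n)=1$ and, in trace norm,*
$$\big\|\mathbb E[v_{n+1}v_{n+1}^\top\mid\mathcal F_n]-\rho_n\varphi_n(\rho_n)\big\|_1\le Cn^{-1/8}.$$

The main term is the known spatial sign covariance of a Gaussian vector (Dürre et al., 2016). Since $\varphi_n$ decreases, standardization reinforces large eigenvalues proportionally less than small ones.

## 4 Analysis

We begin with a qualitative result for all DAGs and then give the exact laws for dense ones. Appendix A contains the proofs.

### 4.1 Collapse on General DAGs

We say that iSCMs on DAGs $\mathcal G_d$ with $d$ nodes *collapse* if $\operatorname{PEV}(\lceil\eta d\rceil)\to1$ in probability for every $\eta\in(0,1)$.

**Theorem 2 (Collapse criterion).** *Linear iSCMs on a deterministic sequence of DAGs $\mathcal G_d$ collapse if and only if, for every fixed $m$, only $o(d)$ nodes have at most $m$ parents.*

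Thus the in-degrees alone decide whether collapse occurs. Benchmarks with bounded average degree avoid it, in agreement with the bound of Ormaniec et al. (2025). Any divergence of the typical in-degree, however slow, produces it.

### 4.2 The Spectrum of Dense iSCMs

A heuristic suggests the shape of the answer. In logarithmic time $\tau=\log n$, Lemma 1 says that a small eigenvalue of $\rho_n$ roughly obeys $d\mu/d\tau=\alpha\mu-2\mu^2$, where $\alpha$ is common to all eigenvalues. This equation is linear in $1/\mu$, so all reciprocal eigenvalues undergo the same affine map. The incoming noise creates a tail with $1/\mu_k$ roughly proportional to $k^2$. We should therefore expect $1/\lambda_k$ to be affine in $k^2$.

**Theorem 3 (Spectrum of dense iSCMs).** *In a dense iSCM, almost surely as $d\to\infty$ and uniformly in $1\le k\le d$,*

$$\text{(a)}\quad \frac{\log d}{d}\,\lambda_k=\frac{1}{1+\big(\frac{\pi k}{2\log d}\big)^2}+o(1),$$

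$$\text{(b)}\quad \operatorname{PEV}(k)=\frac2\pi\arctan\frac{\pi k}{2\log d}+o(1),$$

$$\text{(c)}\quad \dim_{\rm eff}=(2+o(1))\log d .$$

In particular, $\lambda_1\sim d/\log d$, and about $4.02\log d$ components explain 90% of the variance. The proof also gives an arcsine law: if component $k$ is selected with probability $\lambda_k/d$, then $\lambda_k/\lambda_1$ has limiting density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$.

### 4.3 Where the Variance Comes From

Principal components need not have a causal meaning. The next result attributes the variance to specific noise terms.

**Theorem 4 (Upstream explained variance).** *In a dense iSCM, almost surely as $d\to\infty$ and uniformly in $1\le k\le d$,*
$$\operatorname{UEV}(k)=\frac{k}{k+\log d}+o(1).$$
*For any deterministic sequence $k=k(d)\le d$, the coefficient of determination of the single variable $\tilde x_{d+1}$ on $\tilde x_1,\dots,\tilde x_k$ obeys the same formula in probability.*

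A late variable has order $d$ parents with identically distributed weights. Nevertheless, it is asymptotically a linear function of the first $k$ variables exactly when $k/\log d\to\infty$.

## 5 Conclusions

**Unit variances do not keep a system high-dimensional.** A dense iSCM has no latent confounders, yet it has order $\log d$ eigenvalues of order $d/\log d$. A diagnostic that reads dominant principal components as hidden common causes would be misled by such a benchmark.

**Retuning the generator does not change the limit.** Theorems 3 and 4 are the same for every fixed noise level, edge probability and admissible weight law. Within this model, a different limit requires parameters that vary with the size of the system.

**Finite sizes and intermediate densities remain open.** Our results are asymptotic, and we report no experiments. Since the large parameter is $\log d$, convergence may be slow. For edge probabilities $p\to0$ with $pd\to\infty$, Theorem 2 gives collapse but no rate. We expect an effective dimension of order $1/p+\log d$ there, but have not proved it.

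## A Proofs

### A.1 Definitions and Standard Facts

Constants $C$ may depend on $\sigma$ and the weight law. For dense iSCMs, we write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, $V_n=[v_1\cdots v_n]$, $S_n=V_nV_n^\top=n\rho_n$ and $q_n=\operatorname{tr}\rho_n^2$. The vector $w$ holds the weights into node $n+1$, so $y_{n+1}=V_nw+\sigma e_{n+1}$. We use three standard facts.

**(F1)** For a fixed symmetric matrix $M$, we have $\operatorname{Var}(w^\top Mw)\le C\|M\|_F^2$ and the Hanson–Wright inequality (Rudelson and Vershynin, 2013)
$$\mathbb P(|w^\top Mw-\operatorname{tr}M|>z)\le2\exp\big(-C^{-1}\min\{z^2/\|M\|_F^2,\ z/\|M\|\}\big).$$

**(F2)** Let $M,M'$ be symmetric Hilbert–Schmidt operators and $h$ a Lipschitz function. Then $\|h(M)-h(M')\|_F\le\operatorname{Lip}(h)\|M-M'\|_F$, as one sees by expanding in the two eigenbases. If $M,M'\succeq0$, their ordered eigenvalues satisfy $\sum_i(\mu_i-\mu_i')^2\le\|M-M'\|_F^2$ (Hoffman–Wielandt).

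**(F3)** If $\rho\succeq0$, $\operatorname{tr}\rho=1$ and $\|\rho\|\le x$, concavity of the logarithm gives $(1+zx)^{1/x}\le\det(I+z\rho)\le e^z$ for $z\ge0$.

### A.2 The Mean Update

*Proof of Lemma 1.* Fix arbitrary unit vectors $v_1,\dots,v_n$. Let $Y=n^{-1/2}\sum_jw_jv_j$, and let $Z$ be the same sum with standard Gaussian weights. For symmetric $H$ with $\|H\|\le1$ and for $\eta\in(0,1]$, put
$$f(y)=\frac{y^\top Hy}{\|y\|^2+\eta}.$$
When $\eta=1$, the numerator, the denominator and all their derivatives along a unit direction are bounded by twice the denominator. By the quotient rule and scaling, the $i$-th directional derivative of $f$ is at most $C\eta^{-i/2}$ for $i\le3$. Replacing the weights one at a time and using Taylor's formula (Lindeberg's method) gives

$$|\mathbb Ef(Y)-\mathbb Ef(Z)|\le C\eta^{-3/2}n^{-1/2}.\tag{3}$$

The variable $\|Z\|^2$ is a convex combination of squared standard Gaussians. By convexity, $\mathbb E\frac{\eta}{\|Z\|^2+\eta}\le\mathbb E\frac{\eta}{g^2+\eta}\le C\sqrt\eta$, where $g\sim\mathcal N(0,1)$. Taking $H=I$ in (3) yields

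$$\mathbb E\frac{\eta}{\|Y\|^2+\eta}\le C\sqrt\eta\qquad\text{for }n^{-1/4}\le\eta\le1.\tag{4}$$

Now condition on $\mathcal F_n$. The vector $v_{n+1}$ is the normalization of $Y+\sigma n^{-1/2}e_{n+1}$, whose norm is at least $\|Y\|$. Hence
$$|v_{n+1}^\top Hv_{n+1}-f(Y)|\le\frac{\eta}{\|Y\|^2+\eta}+\frac C{\sqrt{\eta n}},\qquad \Big|\frac{Z^\top HZ}{\|Z\|^2}-f(Z)\Big|\le\frac\eta{\|Z\|^2+\eta}.$$
Choose $\eta=n^{-1/4}$, take expectations, and maximize over $H$. This puts $\mathbb E_n[v_{n+1}v_{n+1}^\top]$ within $Cn^{-1/8}$, in trace norm, of the trace-one operator
$$\mathbb E_n\frac{ZZ^\top}{\|Z\|^2}=\int_0^\infty\mathbb E_n\big[ZZ^\top e^{-u\|Z\|^2}\big]du=\int_0^\infty\rho_n(I+2u\rho_n)^{-1}D_n(u)\,du.\qquad\square$$

### A.3 The Collapse Criterion

*Proof of Theorem 2.* Let $m_i$ be the in-degree of node $i$ and $J_m=\{i:m_i\le m\}$. Note that $\mathbb Es_i^2=m_i+\sigma^2$.

**Sufficiency.** For $m_i\ge1$, apply (4) conditionally to the parents of $i$. It gives $\mathbb P(s_i^2/m_i\le e^{-z})\le C(e^{-z/2}+m_i^{-1/8})$ for $z\ge0$. This probability vanishes for $z>\log(m_i/\sigma^2)$. Integrating over $z$ shows that
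$$\mathbb E\log\big((m_i+1)/s_i^2\big)\le C,$$
and the same bound is trivial for roots.

Let $L$ be the triangular matrix with $L_{ii}=s_i$ and $L_{ji}=-w_{j,i}$ for $j\in\mathrm{pa}(i)$, and zeros elsewhere. By (2), $R=\sigma^2(LL^\top)^{-1}$. Obtain $\bar L$ by dividing column $i$ by $\sqrt{m_i+1}$, and let $\mu_i$ be the eigenvalues of $\bar L\bar L^\top$. Computing the trace and the determinant,
$$\mathbb E\sum_i(\mu_i-\log\mu_i)=\sum_i\frac{2m_i+\sigma^2}{m_i+1}+\sum_i\mathbb E\log\frac{m_i+1}{s_i^2}\le Cd.$$
Every summand on the left is positive. So, for $z<1$, the expected number of $\mu_i$ below $z$ is at most $Cd/\log(1/z)$.

Moreover, $LL^\top\succeq m\bar L\bar L^\top-M$ for a matrix $M$ of rank at most $|J_m|$. For $x>0$ and $m>\sigma^2/x$, it follows that
$$\mathbb E\,\#\{k:\lambda_k>x\}\le|J_m|+\frac{Cd}{\log(mx/\sigma^2)}.$$
If $|J_m|=o(d)$ for every $m$, the left side is $o(d)$. The eigenvalues that are at most $x$ carry a fraction at most $x$ of the variance. Since $x$ is arbitrary, the models collapse.

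**Necessity.** Suppose $J=J_m$ satisfies $|J|\ge\delta d$ along a subsequence, with $\delta>0$. The vector $v_i$ has distance $\sigma/s_i$ from the span of all its predecessors, so $\det R_{JJ}\ge\prod_{i\in J}\sigma^2/s_i^2$. The variables $\log(s_i^2/\sigma^2)$, $i\in J$, are nonnegative with mean at most $\log(1+m/\sigma^2)$. By Markov's inequality, with probability at least $1/2$ the eigenvalues $\mu_i$ of $R_{JJ}$ satisfy
$$\sum_i(\mu_i-\log\mu_i)\le K|J|,\qquad K=1+2\log(1+m/\sigma^2).$$
At least half of them are then at least $e^{-2K}$. By interlacing, $R$ has at least $\delta d/2$ such eigenvalues. Thus $\operatorname{PEV}(\lceil\delta d/4\rceil)\le1-\delta e^{-2K}/4+o(1)$ on this event. $\square$

### A.4 An Approximate Conservation Law

From now on the iSCM is dense. For $b>0$ and $c\ge1$, define
$$P_n(b)=bS_n(I+bS_n)^{-1},\qquad b_n(c)=\frac c{\sigma^2}\exp\Big(-\sum_{j\le n}\frac1{s_j^2+c}\Big).$$
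We let the spectral parameter move so as to cancel the effect of each new variable. This is a discrete form of the method of characteristics from random matrix theory (e.g., von Soosten and Warzel, 2019).

**Lemma 5.** *Fix $K\in\mathbb N$. Almost surely, for all large integers $c$, all $n\le c^K$ and all $k\ge0$,*
$$\big|\operatorname{tr}\Pi_kP_n(b_n(c))+\sigma^2b_{\min(k,n)}(c)-c\big|\le c^{3/4}.$$

*Proof.* We first use an auxiliary adapted sequence. Put $a_0=c/\sigma^2$. Given $a_n$, write $G=(I+a_nS_n)^{-1}$ and $y=y_{n+1}$, and set
$$\delta_{n+1}=\frac1{s_{n+1}^2+a_ny^\top Gy},\qquad a_{n+1}=a_ne^{-\delta_{n+1}}.$$
The Sherman–Morrison formula gives

$$P_{n+1}(a_n)-P_n(a_n)=\delta_{n+1}\,a_nGyy^\top G.\tag{5}$$

This is a positive rank-one operator of norm at most $1$. Since $Ge_{n+1}=e_{n+1}$,
$$a_ny^\top Gy=Q+\sigma^2a_n,\qquad a_ny^\top G\Pi_kGy=Q_k+\sigma^2a_n\mathbf 1_{k>n},$$
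where $Q=a_nw^\top V_n^\top GV_nw$ and $Q_k=a_nw^\top V_n^\top G\Pi_kGV_nw$. With $P=P_n(a_n)$, these quadratic forms have conditional means $N=\operatorname{tr}P$ and $M_k=\operatorname{tr}\Pi_kP(I-P)$.

Their matrices are positive semidefinite, with norm at most $1$ and trace at most $N$. By (F1), each form is within $c^{0.1}\sqrt{c+N}$ of its mean, except with probability $2\exp(-c^{0.2}/C)$. For each $c$ there are polynomially many forms, because $Q_k=Q_n$ for $k\ge n$. By Borel–Cantelli, all these bounds hold for all large $c$.

Let $\Delta_{k,n}=\operatorname{tr}\Pi_kP_n(a_n)+\sigma^2a_{\min(k,n)}-c$, so that $\Delta_{k,0}=0$. We show by induction on $n$ that $|\Delta_{k,n}|\le c^{2/3}$ for all $k$. Assume this up to time $n<c^K$. Then $N+\sigma^2a_n=c+O(c^{2/3})$, and $\delta=\delta_{n+1}$ satisfies

$$\delta=\frac{1+O(c^{-1/3})}{s_{n+1}^2+c}\le\frac2c.\tag{6}$$

The increment $\Delta_{k,n+1}-\Delta_{k,n}$ has three parts.

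1. Adding $v_{n+1}$ at fixed $a_n$ contributes $\delta(Q_k+\sigma^2a_n\mathbf 1_{k>n})$, by (5).
2. Moving from $a_n$ to $a_{n+1}$ in $\operatorname{tr}\Pi_kP_{n+1}(\cdot)$ contributes $-\delta M_k+O(\delta+c\delta^2)$. Indeed, the derivative in $\log b$ is $\operatorname{tr}\Pi_kP_{n+1}(I-P_{n+1})$, which at $b=a_n$ equals $M_k+O(1)$ by (5). For $b\le a_n$, the second derivative is bounded by $\operatorname{tr}P_{n+1}(b)\le N+1$.
3. The term $\sigma^2a_{\min(k,n)}$ changes by $(-\delta\sigma^2a_n+O(c\delta^2))\mathbf 1_{k>n}$.

The sum is $\delta(Q_k-M_k)+O(\delta)=O(c^{0.6}\delta)$, and the same estimate holds at all earlier steps. Also, $c/2\le N+\sigma^2a_n\le(n+\sigma^2)a_n$, so
$$\sum_{j\le n}\delta_j=\log(a_0/a_n)=O(\log c).$$
Hence $|\Delta_{k,n+1}|=O(c^{0.6}\log c)\le c^{2/3}$ for large $c$, which closes the induction.

By (6) and the last display, $|\log(a_n/b_n(c))|=O(c^{-1/3}\log c)$. For $z\ge1$ we have $P_n(b)\preceq P_n(zb)\preceq zP_n(b)$. Replacing the sequence $a$ by $b(c)$ therefore changes $\Delta_{k,n}$ by $O(c^{2/3}\log c)$. $\square$

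### A.5 No Direction Dominates

**Lemma 6.** *Almost surely, $q_n\to0$, and hence $\|\rho_n\|\to0$.*

*Proof.* Let $\mu_i$ be the eigenvalues of $\rho_n$, viewed as probability weights. Since $\varphi_n$ decreases, Chebyshev's association inequality gives
$$\sum_i\mu_i^2\varphi_n(\mu_i)\le q_n\sum_i\mu_i\varphi_n(\mu_i)=q_n.$$
We have $q_{n+1}=q_n+\frac2{n+1}(v_{n+1}^\top\rho_nv_{n+1}-q_n)+O(n^{-2})$. Lemma 1 thus implies $\mathbb E_nq_{n+1}\le q_n+Cn^{-9/8}$. By supermartingale convergence, $q_n$ has an almost sure limit $q_\infty$.

Fix $\eta\in(0,1)$ and put $U_n=(\|V_nw\|^2/n+\eta)^{-1}$. By (3), $\mathbb E_nU_n=\int_0^\infty e^{-\eta u}D_n(u)\,du+o(1)$. The inequality $x-\log(1+x)\ge x^2/(2+2x)$ for $x\geq 0$ gives
$$D_n(u)\ge e^{-u}\Big(1+\frac{u^2q_n}{1+2u}\Big).$$
Hence $\mathbb E_nU_n\ge(1+\eta)^{-1}+c_0q_n-o(1)$ for an absolute constant $c_0>0$.

The $U_n$ are bounded, so $\sum_n(U_n-\mathbb E_nU_n)/n$ converges almost surely. For large $c$ and $n\ge c^2$, we have $(s_{n+1}^2+c)^{-1}\ge U_n/n$. For every integer $K>2$, it follows that
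$$\sum_{j\le c^K}\frac1{s_j^2+c}\ge(K-2)\Big(\frac1{1+\eta}+c_0q_\infty-o(1)\Big)\log c.$$
On the other hand, Lemma 5 with $k=n=c^K$ gives $c/2\le(c^K+\sigma^2)b_{c^K}(c)$. So the same sum is at most $K\log c+O(1)$, and
$$\frac1{1+\eta}+c_0q_\infty\le\frac K{K-2}.$$
Letting $K\to\infty$ and $\eta\to0$ along sequences gives $q_\infty=0$. $\square$

**Lemma 7.** *Let $r_j=j/s_j^2$. Almost surely, $\sum_{j\le n}|r_j^2-1|=o(n)$.*

*Proof.* Work on the $\mathcal F_n$-measurable event $\mathcal E_n=\{\|\rho_n\|\le1/20\}$, which holds eventually by Lemma 6. Let $\chi$ be the characteristic function of a weight, and let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. Then
$$\Lambda(u):=\mathbb E_ne^{-u\|V_nw\|^2}=\mathbb E_g\prod_{j\le n}\chi\big(\sqrt{2u}\,\langle g,v_j\rangle\big).$$
There is $z_0>0$ with $|\chi(z)|\le e^{-z^2/4}$ for $|z|\le z_0$. If $u\le n^{-1/2}$, all arguments lie in this range except with probability $2n\exp(-z_0^2\sqrt n/4)$. For such $u$, (F3) gives
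$$\Lambda(u)\le\det(I+uS_n)^{-1/2}+Cn^{-5}\le(1+un/20)^{-10}+Cn^{-5}.$$
For larger $u$, monotonicity gives $\Lambda(u)\le Cn^{-5}$. Thus $\bar r_n=n/(1+\|V_nw\|^2)$ satisfies
$$\mathbb E_n\bar r_n^4=\frac{n^4}6\int_0^\infty u^3e^{-u}\Lambda(u)\,du\le C.$$

By (F1), $\mathbb E_n(1-1/\bar r_n)^2\le Cq_n+n^{-2}$. Since $r^2-1=(r^2+r)(1-1/r)$, Cauchy–Schwarz and Lemma 6 give $\mathbf 1_{\mathcal E_n}\mathbb E_n|\bar r_n^2-1|\to0$. The variables $\mathbf 1_{\mathcal E_n}|\bar r_n^2-1|$ have bounded second moments, so the strong law for martingale differences yields $\sum_{j\le n}|\bar r_j^2-1|=o(n)$.

In particular $\bar r_n^2=o(n)$, which forces $\|V_nw\|\to\infty$. Hence $r_{n+1}/\bar r_n\to1$, and the claim follows. $\square$

### A.6 The Spectrum at an Early Time

Set $t=\log d$, $n_0=\lceil t^{100}\rceil$ and $\rho_*=\rho_{n_0}$. Define
$$P_*(\beta)=\beta\rho_*(I+\beta\rho_*)^{-1},\qquad F(\beta)=\log\det(I+\beta\rho_*),\qquad\beta(c)=n_0b_{n_0}(c).$$
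The function $\beta(c)$ is smooth and increasing, and $P_*(\beta(c))=P_{n_0}(b_{n_0}(c))$.

**Lemma 8.** *Almost surely as $d\to\infty$, uniformly in real $c\in[\sqrt t,t^2]$ and in $k\ge0$:*

1. *$\frac{\mathrm d\log\beta(c)}{\mathrm d\log c}=2+o(1)$ and $\beta(c)=c^2t^{o(1)}$.*
2. *$\operatorname{tr}\Pi_kP_*(\beta(c))=c\big(\frac k{k+c}+o(1)\big)$. In particular, $\operatorname{tr}P_*(\beta(c))=(1+o(1))c$.*
3. *$F(\beta(c))=(2+o(1))c+o(t)$.*

*Proof.* Put $\theta_j=|r_j^2-1|$. The ratio $(j+c)/(s_j^2+c)$ lies between $1$ and $r_j$, so
$$|(s_j^2+c)^{-i}-(j+c)^{-i}|\le\theta_j(j+c)^{-i}\qquad(i=1,2).$$
Fix $\epsilon>0$. By Lemma 7 and summation by parts, there is a finite random $C_\epsilon$ such that $\sum_j\theta_j\omega_j\le\epsilon\sum_j\omega_j+C_\epsilon\omega_1$ for every nonincreasing nonnegative sequence $\omega$.

Taking $\omega_j=c/(j+c)^2$ and using $c/n_0\to0$, we get
$$\frac{\mathrm d\log\beta(c)}{\mathrm d\log c}=1+\sum_{j\le n_0}\frac c{(s_j^2+c)^2}=2+o(1).$$
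Taking $\omega_j=\mathbf 1_{j\le k}/(j+c)$, we get, uniformly in $k$,
$$\sigma^2b_k(c)/c=(1+o(1))(1+k/c)^{-1+o(1)}.$$
At $k=n_0$ this completes part 1. It also shows that $\sigma^2b_k(c)/c=c/(k+c)+o(1)$ uniformly in $k$. Lemma 5 with $K=201$ now gives part 2 for integer $c$, and monotonicity in $c$ extends it to real $c$.

For part 3, use $\beta F'(\beta)=\operatorname{tr}P_*(\beta)$. By parts 1 and 2, the derivative of $F(\beta(c))$ in $c$ is $2+o(1)$. Finally, the inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ gives $F(\beta)\le(1+\log(1+\beta))\operatorname{tr}P_*(\beta)$. So the initial value is $F(\beta(\sqrt t))=O(\sqrt t\log t)=o(t)$. $\square$

### A.7 Evolution up to Time d

After time $n_0$, fluctuations are small enough that $\rho_n$ follows its mean update. The next proof is a quantitative version of the ODE method of stochastic approximation (Benaïm, 1999).

**Lemma 9.** *Almost surely, there are numbers $c_d=(1+o(1))t$ and operators $\hat\rho_d$ such that $\|\rho_d-\hat\rho_d\|_F=O(t^{-9})$ and*
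$$\frac{1-o(1)}t\,P_*(\beta(c_d))\preceq\hat\rho_d\preceq\frac{1+o(1)}t\,P_*(\beta(c_d)).$$

*Proof.* Define
$$\gamma_n=\frac1{n+1},\qquad\alpha_n=\varphi_n(0)-1,\qquad\ell_n=1+\gamma_n\alpha_n,\qquad\kappa_n(\mu)=\int_0^\infty\frac{uD_n(u)}{1+2u\mu}\,du.$$
By (F3) and Lemma 6, $D_n(u)\to e^{-u}$, and eventually $e^{-u}\le D_n(u)\le(1+u/10)^{-10}$. Hence $0\le\alpha_n\to0$, and $\kappa_n(\mu)\to1$ as $n\to\infty$ and $\mu\downarrow0$ jointly.

For real $\mu$, let $h_n(\mu)=(1-\gamma_n)\mu+\gamma_n\mu\,\varphi_n(\max(\mu,0))$. For $\mu\ge0$,
$$(\mu\varphi_n(\mu))'=\int_0^\infty\frac{D_n(u)}{(1+2u\mu)^2}\,du\in[0,1+\alpha_n].$$
So for large $n$, the map $h_n$ is increasing and $\ell_n$-Lipschitz, and $h_n-\mathrm{id}$ is $\gamma_n$-Lipschitz. Using $1-(1+x)^{-2}\le2x$ and $\kappa_n(0)\le2$, we also have, for $\mu\ge0$,

$$h_n(\mu)=\ell_n\mu-\gamma_n\psi_n(\mu),\qquad\psi_n(\mu)=2\mu^2\kappa_n(\mu),\qquad0\le\psi_n'(\mu)\le8\mu.\tag{7}$$

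The exact recursion is $\rho_{n+1}=h_n(\rho_n)+\xi_n$, where $\xi_n=\gamma_n(v_{n+1}v_{n+1}^\top-\rho_n\varphi_n(\rho_n))$. By Lemma 1, $\|\mathbb E_n\xi_n\|_F\le Cn^{-9/8}$. The martingale $\sum_nn^{1/8}(\xi_n-\mathbb E_n\xi_n)$ is $L^2$-bounded in Hilbert–Schmidt norm and so converges almost surely. By summation by parts, the tails $T_n=\sum_{j\ge n}\xi_j$ satisfy $\|T_n\|_F=O(n^{-1/8})$.

Fix an outcome for which this bound and the preceding lemmas hold. Implied constants may now depend on the outcome, and all $o(1)$ terms are uniform in $n$. For $n\ge n_0$, define
$$\hat\rho_{n_0}=\rho_*,\qquad\hat\rho_{n+1}=h_n(\hat\rho_n),\qquad A_n=\prod_{n_0\le j<n}\ell_j,\qquad B_n=2\sum_{n_0\le j<n}\gamma_jA_j.$$
Let $n_1$ be the smaller of $d$ and the first $n$ with $A_n>t^3$. We work with $n\le n_1$, where $1\le A_n\le2t^3$.

**Step 1: Frobenius error.** Put $\Delta_n=\rho_n+T_n-\hat\rho_n$. Since $\rho_{n+1}+T_{n+1}=h_n(\rho_n)+T_n$,
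$$\Delta_{n+1}=\big[h_n(\rho_n)+T_n-h_n(\rho_n+T_n)\big]+\big[h_n(\rho_n+T_n)-h_n(\hat\rho_n)\big].$$
By (F2), $\|\Delta_{n+1}\|_F\le\gamma_n\|T_n\|_F+\ell_n\|\Delta_n\|_F$. Iterating gives

$$\|\rho_n-\hat\rho_n\|_F=O(A_nn_0^{-1/8})=O(t^{-9}).\tag{8}$$

In particular, $\|\hat\rho_n\|_F=o(1)$ by Lemma 6.

**Step 2: Trace error.** Lemma 1 gives $\operatorname{tr}h_n(\rho_n)=1$. So by (7),
$$\operatorname{tr}\hat\rho_{n+1}-1=\ell_n(\operatorname{tr}\hat\rho_n-1)-\gamma_n\big(\operatorname{tr}\psi_n(\hat\rho_n)-\operatorname{tr}\psi_n(\rho_n)\big).$$
By (7), Cauchy–Schwarz and (F2), the last difference is at most $8(\|\rho_n\|_F+\|\hat\rho_n\|_F)\|\rho_n-\hat\rho_n\|_F=O(t^{-9})$ in absolute value. Since $\sum_{n_0\le j<d}\gamma_j\le t$, we obtain $\operatorname{tr}\hat\rho_n=1+O(t^{-5})$.

**Step 3: Solving the recursion.** Let $\mu_n$ be the eigenvalue of $\hat\rho_n$ that descends from an eigenvalue $\mu_*>0$ of $\rho_*$. It is positive and uniformly $o(1)$. By (7),
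$$\frac{A_{n+1}}{\mu_{n+1}}-\frac{A_n}{\mu_n}=\frac{2\gamma_nA_n\kappa_n(\mu_n)}{\ell_n-2\gamma_n\mu_n\kappa_n(\mu_n)}=(1+o(1))\,2\gamma_nA_n.$$
Summing gives, uniformly over all eigenvalues,

$$\mu_n=(1+o(1))\frac{A_n\mu_*}{1+B_n\mu_*}.\tag{9}$$

**Step 4: Identifying the coefficients.** Summing (9) over the eigenvalues and using Step 2 gives $A_nF'(B_n)=1+o(1)$. We have $B_{n+1}-B_n=2\gamma_nA_n=o(1)$. Also, $\|\rho_*\|\le1$ implies $F'(\beta)/(1+x)\le F'(\beta+x)\le F'(\beta)$ for $x\ge0$. Therefore

$$F(B_n)=(2+o(1))\sum_{n_0\le j<n}\gamma_j\le(2+o(1))t.\tag{10}$$

By Lemma 8, $B_n\le\beta(2t)=t^{2+o(1)}$. Since $F'(\beta)\ge1/(1+\beta)$, it follows that $A_n\le t^{2+o(1)}<t^3$ for all $n\le n_1$. Hence $n_1=d$.

At $n=d$, the sum in (10) is $t-O(\log t)$. Part 3 of Lemma 8 then gives $B_d=\beta(c_d)$ with $c_d=(1+o(1))t$. The operators $\hat\rho_d$ and $\rho_*$ share an eigenbasis, so by (9), $\hat\rho_d$ lies between $(1\pm o(1))(A_d/B_d)P_*(B_d)$. Taking traces and using part 2 of Lemma 8 gives $A_d/B_d=(1+o(1))/t$. $\square$

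### A.8 The Limit Laws

Write $P=P_*(\beta(c_d))$, with eigenvalues $1\ge p_1\ge p_2\ge\dots\ge0$.

*Proof of Theorem 3.* Consider the measure $\nu_d=t^{-1}\sum_ip_i\delta_{p_i}$ on $[0,1]$, and fix $z\ge0$. By part 1 of Lemma 8, $(1+z)\beta(c_d)=\beta(c')$ with $c'=(1+o(1))\sqrt{1+z}\;t$. By part 2,
$$\int\frac{\nu_d(dx)}{1+zx}=\frac{\operatorname{tr}P_*\big((1+z)\beta(c_d)\big)}{(1+z)\,t}\longrightarrow\frac1{\sqrt{1+z}}=\int_0^1\frac{dx}{(1+zx)\,\pi\sqrt{x(1-x)}}.$$
This transform determines the moments of every subsequential limit, so $\nu_d$ converges weakly to the arcsine law. Consequently, for $x\in(0,1)$,
$$\frac1t\,\#\{i:p_i>x\}\longrightarrow\int_x^1\frac{dy}{\pi y^{3/2}\sqrt{1-y}}=\frac2\pi\sqrt{\frac{1-x}x}.$$
Inverting gives $p_{\lceil at\rceil}\to(1+(\pi a/2)^2)^{-1}$ for each $a>0$. The $p_k$ are nonincreasing and lie in $[0,1]$, and the limit decreases continuously from $1$ to $0$. So the convergence is uniform in $a$. Lemma 9 and (F2) give $t\lambda_k/d=p_k+o(1)$ uniformly in $k$, which proves (a).

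For $k\le Kt$ with $K$ fixed, summing (a) gives (b) as a Riemann sum. Since $\operatorname{PEV}$ is nondecreasing and at most $1$, letting $K\to\infty$ extends (b) to all $k$.

Finally, the arcsine law has mean $1/2$, so Lemma 9 gives
$$\frac1{\dim_{\rm eff}}=\|\rho_d\|_F^2=\frac{1+o(1)}t\int x\,\nu_d(dx)+O(t^{-9})=\frac{1+o(1)}{2t}.$$
This proves (c). $\square$

*Proof of Theorem 4.* We have $\operatorname{UEV}(k)=\operatorname{tr}\Pi_k\rho_d$. For $k\le t^2$, Lemma 9 and part 2 of Lemma 8 give
$$\operatorname{UEV}(k)=\frac{1+o(1)}t\operatorname{tr}\Pi_kP+O(\sqrt k\,t^{-9})=\frac k{k+t}+o(1).$$
For larger $k$, both sides are $1-o(1)$ by monotonicity.

The coefficient of determination of $\tilde x_{d+1}$ on the first $k\le d$ variables is
$$\|\Pi_kv_{d+1}\|^2=\frac{\|\Pi_kV_dw\|^2/d}{(\|V_dw\|^2+\sigma^2)/d}.$$
Given $\mathcal F_d$, the numerator has mean $\operatorname{UEV}(k)$ and the denominator has mean $1+\sigma^2/d$. By (F1) and Lemma 6, both conditional variances are at most $Cq_d\to0$. Chebyshev's inequality completes the proof. $\square$
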